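# Monotone Anytime Exploration for Multi-armed Bandits Requires Range Information

Claude

*Autonomous unpublished manuscript*

## Abstract

An anytime Explore-$m$ algorithm recommends $m$ of $n$ arms after every pull. We ask what it costs to guarantee that more pulls never make the recommendation worse. The answer depends on a quantity absent from sub-Gaussian sample complexities: the length $R$ of an interval known to contain the rewards. If $R=\infty$, as in the usual sub-Gaussian model, an algorithm with this guarantee never improves on its initial guess. If $R<\infty$, then on some relabeling of every instance it needs $\Omega\big((R/D)\ln\binom nm\big)$ pulls, where $D$ is the difference between the largest and smallest means. We propose Fair-SAR, which has the guarantee and matches this delay up to a constant factor. The delay is paid once, after which the error exponent has the same order as that of Successive Accepts and Rejects.

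## 1. Introduction

We study top-$m$ identification in stochastic multi-armed bandits. There are $n>m\ge1$ arms, and a pull of arm $a$ returns an independent reward from a distribution $\nu_a$ with mean $\mu_a$. For the analysis we index the arms so that $\mu_1\ge\dots\ge\mu_m>\mu_{m+1}\ge\dots\ge\mu_n$, and we write $J^\star:=\{1,\dots,m\}$.

In anytime Explore-$m$ (Jun & Nowak, 2016), an algorithm pulls one arm per time step and always holds a recommendation $J(t)$ of $m$ arms. We include the initial guess $J(0)$. Jun and Nowak evaluate algorithms by three criteria:

- the *misidentification probability* $\mathbb P(J(t)\ne J^\star)$;
- the *smallest mean* $\mathbb E\min_{a\in J(t)}\mu_a$;
- the *sum of means* $\mathbb E\,\mu(J(t))$, where $\mu(J):=\sum_{a\in J}\mu_a$.

In their experiments, the doubling version of Successive Accepts and Rejects (SAR) (Bubeck et al., 2013) periodically gets worse as it collects data. This matters when the user does not control the budget. Call an algorithm **monotone** for a criterion if, on every instance, that criterion never worsens from $t$ to $t+1$. When no criterion is named, we mean the misidentification probability.

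Jun and Nowak take rewards in $[0,1]$ and remark in a footnote that sub-Gaussian rewards with means in $[0,1]$ would also do. We ask whether monotonicity survives this change of model, and at what price.

Fix a known closed interval $\mathcal I\supseteq[0,1]$ of length $R\in[1,\infty]$. An *instance* has a unique top-$m$ set, and each of its arms is supported in $\mathcal I$, has mean in $[0,1]$, and satisfies $\mathbb Ee^{\theta(X-\mu_a)}\le e^{\theta^2/2}$ for all $\theta$. Thus $R=1$ is their main model, and $\mathcal I=\mathbb R$ is the model of their footnote.

Let $\Delta_a:=\max\{\mu_a-\mu_{m+1},\,\mu_m-\mu_a\}$, sorted as $\Delta_{(1)}\le\dots\le\Delta_{(n)}$. Define

$$H_2:=\max_r r\Delta_{(r)}^{-2},\qquad D:=\mu_1-\mu_n,\qquad N:=\binom nm .$$

The *sample complexity* is the time from which the misidentification probability stays at most $\delta$. Table 1 summarizes our results.

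| Algorithm | Monotone | Sample complexity |
|---|---|---|
| Doubling SAR | no | $O\big(H_2\ln n\,\ln\frac n\delta\big)$ |
| Uniform on binarized rewards | yes | $O\big(R^2n\Delta_{(1)}^{-2}\ln\frac n\delta\big)$ |
| Fair-SAR (Theorem 3) | yes | $O\big(H_2\ln n\,\ln\frac{H_2}\delta+\frac RD\ln N\big)$ |
| Any monotone algorithm (Theorem 2) | yes | $\Omega\big(\frac RD\ln N\big)$ |

*Table 1. Anytime Explore-$m$ with reward range $R$, for $\delta\le1/4$ and the worst labeling of the arms.*

The second row is the classical route. Round each reward at random to an endpoint of $\mathcal I$, preserving its mean, and recommend the empirical top-$m$ after each full round, breaking ties at random. This recommendation is Bayes optimal under a random relabeling (Bahadur & Goodman, 1952), so more data cannot hurt. Rounding, however, multiplies the bound by $R^2$.

We show that the true cost of the range is additive, linear in $R$, and independent of $\delta$. It is governed by the *largest* difference between means rather than the smallest.

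Anytime guarantees such as those of Jourdan et al. (2023) and Balagopalan et al. (2026) are upper bounds that decay with time. They do not say that the error itself decreases. In classification, Bousquet et al. (2022) make any learner monotone at an additive loss of $O(\sqrt{\ln t/t})$. We borrow their idea of adding noise and withdrawing it slowly. To obtain exponential decay, we tie the noise to the best confidence certified so far, much as AT-LUCB (Jun & Nowak, 2016) ties its stages to certification.

Our lower bounds have two precursors. Börgers et al. (2004) study rules for bounded payoffs that improve in expectation in a single step. They show that such rules are unbiased under ties and affine in the payoff. The tie argument in Lemma 1 follows theirs, and the last step of our algorithm is an affine update of this kind, going back to Cross (1973). In statistics, Bahadur & Savage (1956) and Hoeffding (1977) show that rare outliers rule out nontrivial exact tests of an unbounded mean. The distributions they use violate our known tail bound. We reach such distributions through a polynomial identity.

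## 2. Fair-SAR Algorithm

Fair-SAR runs SAR in stages of doubling length but does not show its answer directly. The obstacle is fairness. When all means are equal, a monotone algorithm that starts from a uniform guess must keep recommending an exactly uniform set, whatever the shapes of the distributions (Lemma 1). Fair-SAR therefore passes SAR's answer through a sequence of coins that are exactly fair under ties.

We first review SAR with budget parameter $T$. Let $\Lambda:=\frac12+\sum_{r=2}^n\frac1r$ and $u_r:=\lceil T/(r\Lambda)\rceil$. Initially all arms are active and $m'=m$ slots are open. While $r$ arms are active and $0<m'<r$, bring each active arm to $u_r$ pulls, sort the empirical means as $\hat\mu_{[1]}\ge\dots\ge\hat\mu_{[r]}$, and compute

$$\hat\Delta_r:=\max\{\hat\mu_{[1]}-\hat\mu_{[m'+1]},\ \hat\mu_{[m']}-\hat\mu_{[r]}\}.$$

If the first term attains the maximum, accept the top arm and decrease $m'$. Otherwise reject the bottom arm. In both cases that arm becomes inactive. When the loop ends, the active arms fill any open slots. This uses at most $u_2+\sum_{r=2}^nu_r\le T+n$ pulls.

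**Key Quantities**

- $\hat J$: the set returned by SAR.
- $i,j$: the empirically best and worst arms in its first phase ($r=n$).
- $g$: half the difference of their empirical means in that phase.
- $L:=\min_r u_r\hat\Delta_r^2/32$, with the minimum over the executed phases.
- $U$: the uniform law on $m$-sets; $\mathrm{pt}(z)$: the point mass at $z$.

We call $(\hat J,i,j,g,L)$ a *certificate*. It is *good* if $\hat J=J^\star$ and $\mu_i-\mu_j\ge g$, and *bad* otherwise.

**Algorithm 1** Coin$(i,j,g,L)$

1. Set $M\leftarrow\max\{L,\,gR/4\}$ and $v\leftarrow\lceil32M/g^2\rceil$.
2. For $l=1,\dots,4$, set $x_l\leftarrow M$ and repeat $v$ times: pull $i$ and $j$ to get $X_i,X_j$, and if $|x_l|\le2M$, set
$$x_l\leftarrow x_l-\tfrac g4\tanh(x_l)\,(X_i-X_j).$$
3. Set $K_l\leftarrow(M-x_l)/(M+e^{-M})$ and $S_l\leftarrow\mathbb 1\{|x_l|\le e^{-M}\}$.
4. Set $G\leftarrow\frac14\sum_lK_l\prod_{l'\ne l}S_{l'}$. Return heads with probability $(1+G)/2$.

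Each $K_l$ is the gain from a sequence of bets, as in Waudby-Smith & Ramdas (2024). A single gain confined to $[-1,1]$ could close only a fraction $D/R$ of its distance to $1$ per bet in expectation, which would cost $(R/D)\ln(1/\delta)$ pulls. Combining four runs allows each to overshoot and removes this cost.

For $s\ge0$, let $k:=\lceil\log_2N\rceil$, $\beta:=1/(120n^4)$, and

$$T_s:=2^sn,\qquad b_s:=1+\beta4^{-s},\qquad c_s:=1-2^{-s},\qquad\eta_s:=\frac{\beta4^{-s}}{10n^2}.$$

**Algorithm 2** Fair-SAR (for $R<\infty$)

Draw $Y\sim U$, set $q\leftarrow1/2$, and recommend $Y$. In stage $s=1,2,\dots$, using fresh samples throughout:

1. Run SAR with parameter $T_s$ to obtain a certificate.
2. If $e^{-L}\le\eta_sq$ and $kR\le gT_s$, *adopt* the certificate. That is, set $q\leftarrow e^{-L}$ and toss Coin$(i,j,g,L)$ independently $k$ times. If all tosses are heads, set $Y\leftarrow\hat J$. Otherwise draw $Y$ from $\big(U-2^{-k}\mathrm{pt}(\hat J)\big)/(1-2^{-k})$.
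3. Pull a uniformly random arm $a$, get $X$, and set $z\leftarrow(X-\min\mathcal I)/R$. Pad the stage to exactly $150T_s$ pulls.
4. With probability $1-qb_s$, recommend $Y$. Otherwise recommend a set drawn from
$$J\mapsto U(J)\Big[1+\frac{c_s}{b_s}\,z\Big(\mathbb 1\{a\in J\}-\frac mn\Big)\Big].$$
Hold this recommendation until the end of the next stage.

Lemma 3 shows that $|G|\le1$, and Lemma 4 shows that each stage fits within its length.

**Main results.** Our first result applies to any two procedures with bounded budgets, such as one anytime algorithm read at two times.

**Theorem 1.** *Let $R=\infty$, and let $J'$ and $J''$ be the outputs of two procedures that each make at most $t$ pulls. Fix one of the three criteria. If $J''$ is at least as good as $J'$ on every instance, then the two are equally good on every instance.*

So any improvement between two budgets on one instance comes with a deterioration on another. A finite range permits learning but limits its speed.

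**Theorem 2.** *Let $R<\infty$. Suppose that $J(t)$ is at least as good as $J(0)$ on every instance in misidentification probability, or on every instance in smallest mean. Then every instance has a relabeling on which*

$$\mathbb P(J(t)=J^\star)\le\frac1N\Big(1+\frac DR\Big)^t .$$

**Theorem 3.** *Let $R<\infty$. Fair-SAR is monotone for all three criteria. For every $\epsilon\ge0$, the probability that $J(t)$ contains an arm with mean below $\mu_m-\epsilon$ is also nonincreasing. Moreover, for all $t\ge\max\{300n,\ 1800kR/D\}$,*

$$\mathbb P(J(t)\ne J^\star)\le t^8\exp\Big(-\frac{t}{43200\,\Lambda H_2}\Big).$$

The idea behind Theorem 3 is as follows. A stage that adopts nothing yields a small gain through $b_s$ and $c_s$, and a stage that adopts a good certificate does at least as well. Bad certificates are rare, but rarity is not enough, because the small gain vanishes as $D\to0$. The fair coins make the harm from a bad certificate vanish at the same rate. Sections 4 and 5 give the proofs.

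**Corollary 1.** *The last two rows of Table 1 hold.*

*Proof.* For the upper bound, solve the bound of Theorem 3 for $t$, using $n\le H_2$ and $\Lambda=O(\ln n)$. For the lower bound, Theorem 2 requires $t\ge(R/D)\ln(3N/4)\ge\frac12(R/D)\ln N$. □

These results concern exact monotonicity. The deterioration forced by Theorem 1 may be very small and may occur only on nearly tied instances. We have not optimized constants, and we do not know whether the factor $t^8$ can be removed.

## 3. Examples

The examples below are calculations; we report no simulations.

### 3.1. Toy MAB Instances

Confidence bounds do not by themselves give monotonicity. Let $m=1$, let arm 1 be Bernoulli$(0.6)$, and let arm 2 always pay $0.55$. AT-LUCB pulls both arms in each round and initially recommends the empirical leader. Its error is $0.4$ after one pull of each arm and $0.64$ after two.

We compare with doubling SAR because the bound stated for AT-LUCB (Jun & Nowak, 2016, Corollary 1) does not hold in general. Let $m=1$, let arm 1 be Bernoulli$(3/4)$, and let arms 2 and 3 always pay $1/2$. Run AT-LUCB with zero tolerance and initial failure rate $\delta_1$ for $T\ge3$ rounds. Suppose that the first $u=\lceil2\ln(15T^4/(4\delta_1))\rceil$ rewards of arm 1 are zero.

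After $u$ pulls, the upper confidence bound of arm 1 stays at most $1/2$ through round $T$, so it is not pulled again. The tie between arms 2 and 3 keeps the first stage from ending. The error is therefore at least $4^{-u}=\Omega(T^{-12})$, whereas the stated bound is $e^{-\Omega(\sqrt T)}$.

### 3.2. Application: Ratings and Gaussian Rewards

Since $\ln N\le n$ and $H_2\ge n/D^2$, the delay $(R/D)\ln N$ is at most $RD\cdot H_2$. For ratings in $[0,1]$, as in the cartoon caption contest of Jun and Nowak, it is absorbed by the usual complexity. Their Gaussian instances lie at the other extreme. By Theorem 1, an algorithm that is monotone over the sub-Gaussian model never improves on its initial guess on any of them.

## 4. Proof of Theorems 1 and 2

We repeatedly use one coupling fact. If every arm's distribution changes by at most $\zeta$ in total variation, then the output law of a procedure with at most $t$ pulls changes by at most $t\zeta$.

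**Lemma 1.** *Let $R\le\infty$. Suppose that $J'$ and $J''$ use at most $t$ pulls and that, for one of the criteria, $J''$ is at least as good as $J'$ on every instance. Let $\tilde\nu_1,\dots,\tilde\nu_n$ be compactly supported laws on $\mathcal I$ with a common mean. They need not satisfy the sub-Gaussian bound. Then, under $\tilde\nu$:*

*(i) for the misidentification probability or the smallest mean, $J'$ and $J''$ have the same law;*

*(ii) for the sum of means, $\mathbb P(a\in J')=\mathbb P(a\in J'')$ for every arm $a$.*

*Proof.* Choose $B\ge1$ so that all the supports lie in $[\frac12-B,\frac12+B]$, and put $\lambda_0:=e^{-8B^2}/B^2$.

**Step 1: small contaminations are allowed.** Let $X$ take values in this interval, with $\mathbb P(X\ne\frac12)\le\lambda_0$. Its mean lies in $[0,1]$, and $Z:=X-\mathbb EX$ has $|Z|\le2B$ and $\mathbb EZ^2\le\lambda_0B^2$.

For $|\theta|\ge4B$ we have $\mathbb Ee^{\theta Z}\le e^{2B|\theta|}\le e^{\theta^2/2}$. For $|\theta|\le4B$, Taylor's theorem gives $\mathbb Ee^{\theta Z}\le1+\frac{\theta^2}2\lambda_0B^2e^{8B^2}\le e^{\theta^2/2}$. So $X$ satisfies the sub-Gaussian bound.

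**Step 2: ties force equality.** Put $\nu^\lambda_a:=(1-\lambda)\mathrm{pt}(\frac12)+\lambda\tilde\nu_a$. These laws have a common mean. Fix $\lambda<\lambda_0$, an $m$-set $J$, and $0<\zeta\le\lambda_0-\lambda$. By Step 1, the laws

$$(1-\zeta)\nu^\lambda_a+\zeta\,\mathrm{pt}(\mathbb 1\{a\in J\})$$

form an instance. Its means take two values that differ by $\zeta$, and $J$ is its top-$m$ set.

In case (i), the hypothesis on this instance reads $\mathbb P(J''=J)\ge\mathbb P(J'=J)$. Letting $\zeta\to0$ gives the same inequality under $\nu^\lambda$. Both sides sum to one over $J$, so equality holds for every $J$.

In case (ii), let $p_a:=\mathbb P(a\in J'')-\mathbb P(a\in J')$ under $\nu^\lambda$. The same limit gives $\sum_{a\in J}p_a\ge0$ for every $J$. Since $\sum_ap_a=0$, these sums average to zero over $J$, so all of them vanish. Hence the $p_a$ are all equal, and therefore zero.

**Step 3: continuation.** Generate rewards from $\nu^\lambda$ by deciding independently at each time step, with probability $\lambda$, whether to use $\tilde\nu$. Conditioning on these $t$ decisions shows that every output probability is a polynomial in $\lambda$. The equalities of Step 2 hold on $[0,\lambda_0)$, so they hold at $\lambda=1$. □

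We now tie the arms by adding outliers. Let $\nu_1,\dots,\nu_n$ be compactly supported laws on $\mathcal I$ whose means have maximum $\mu_{\max}$ and spread $D>0$. For $[\ell,\ell+R']\subseteq\mathcal I$, define

$$\tilde\nu_a:=\frac{R'}{R'+D}\,\nu_a+\frac D{R'+D}\,\mathrm{pt}\Big(\ell+R'\,\frac{\mu_{\max}-\mu_a}D\Big).\tag{1}$$

Every $\tilde\nu_a$ has mean $(R'\mu_{\max}+D\ell)/(R'+D)$, so Lemma 1 applies.

*Proof of Theorem 1.* Let $R'\to\infty$ in (1). By the coupling fact, the conclusion of Lemma 1 holds for all compactly supported laws on $\mathcal I$, whatever their means. Every instance is a total variation limit of such laws, so the conclusion holds on every instance. The criterion then has the same value for $J'$ and $J''$. □

*Proof of Theorem 2.* The law of $J(0)$ does not depend on the instance. Relabel the arms so that $\mathbb P(J(0)=J^\star)\le1/N$, and take $R'=R$ in (1). With probability $(1+D/R)^{-t}$, none of the first $t$ rewards comes from the point mass. By Lemma 1(i),

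$$(1+D/R)^{-t}\,\mathbb P_\nu(J(t)=J^\star)\le\mathbb P_{\tilde\nu}(J(t)=J^\star)=\mathbb P(J(0)=J^\star)\le1/N .\qquad\square$$

## 5. Proof of Theorem 3

The first lemma adapts the analysis of SAR by Bubeck et al. (2013) so that it also validates the level $L$.

**Lemma 2.** *Run SAR with parameter $T$, and let $L^*:=T/(72\Lambda H_2)$.*

*(i) For every $x>0$, $\mathbb P(\text{the certificate is bad and }L\ge x)\le2n^2e^{-x}$.*

*(ii) $\mathbb P(L\ge L^*\text{ and }g\ge D/3)\ge1-2n^2e^{-L^*}$.*

*Proof.* Put $w_r:=\sqrt{2x/u_r}$. With probability at least $1-2n^2e^{-x}$, for all $a$ and $r$ the average of the first $u_r$ rewards of arm $a$ is within $w_r$ of $\mu_a$. Work on this event, and consider a phase before which all decisions were correct.

The $m'$-th and $(m'+1)$-th largest active means are $\mu_m$ and $\mu_{m+1}$. Each empirical order statistic is within $w_r$ of the true one. Hence the decision is correct whenever $\hat\Delta_r>2w_r$. Also, one of the $r$ active arms has gap at least $\Delta_{(r)}$, so $\hat\Delta_r\ge\Delta_{(r)}-2w_r$.

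(i) If $L\ge x$, then $\hat\Delta_r\ge4w_r$ in every phase, so $\hat J=J^\star$ by induction. Moreover $2g\ge\hat\Delta_n\ge4w_n$, which gives $\mu_i-\mu_j\ge2g-2w_n\ge g$.

(ii) Take $x=L^*$. Then $u_r\Delta_{(r)}^2\ge72L^*$, that is, $\Delta_{(r)}\ge6w_r$. By induction every decision is correct and $\hat\Delta_r\ge4w_r$, so $L\ge L^*$. Finally, $2g\ge D-2w_n\ge2D/3$. □

The next lemma shows that the coin is nearly fair when the means are close and nearly certain when the certificate is good.

**Lemma 3.** *Let $i\ne j$, $g>0$ and $L\ge1$. In Algorithm 1, $|G|\le1$, and:*

*(i) (Fairness) $|\mathbb EG|\le vD/R$.*

*(ii) (Power) If $\mu_i-\mu_j\ge g$, then $\mathbb P(\text{tails})\le9e^{-L}$.*

*Proof.* An update moves $x_l$ by at most $gR/4\le M$, so $|x_l|\le3M$ and $|K_l|\le4$. If all $S_l=1$, then every $K_l$, and hence $G$, lies in $[1-2e^{-M},1]$. If exactly one $S_l$ is zero, then $G=K_l/4$. Otherwise $G=0$. Thus $|G|\le1$.

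(i) Let $d:=\mu_i-\mu_j$. Each update has conditional mean at most $g|d|/4\le MD/R$ in absolute value, so $|\mathbb EK_1|\le vD/R$. By independence of the runs, $\mathbb EG=\mathbb EK_1\cdot(\mathbb ES_1)^3$.

(ii) Here $g\le d\le1$. Fix $|x|\le2M$, and put $\theta:=\frac g4\tanh x$ and $V:=X_i-X_j$. Since $\mathbb Ee^{\pm\theta(V-d)}\le e^{\theta^2}$ and $\theta$ has the sign of $x$,

$$\begin{aligned}
\mathbb E\cosh(x-\theta V)&\le e^{\theta^2}\big(\cosh x\cosh\theta d-\sinh x\sinh\theta d\big)\\
&\le e^{3\theta^2/2}\cosh x-\theta d\sinh x\\
&\le(1+2\theta^2)\cosh x-\theta g\sinh x\\
&=\cosh x-\frac{g^2}8\cdot\frac{\sinh^2x}{\cosh x}.
\end{aligned}$$

The third line uses $|\theta|\le1/4$. Let $\Phi(x):=\cosh x-1$, which is at most $\sinh^2x/\cosh x$. Each update therefore multiplies $\Phi(x_l)$ by at most $1-g^2/8$ in conditional expectation.

Once $|x_l|>2M$, the run is frozen. So $\Phi(x_l)$ is a supermartingale, and at the end of the run

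$$\mathbb P(|x_l|>2M)\le\frac{\Phi(M)}{\Phi(2M)}\le e^{-M},\qquad
\mathbb E\big[\Phi(x_l);\,|x_l|\le2M\big]\le e^{-vg^2/8}\,\Phi(M)\le\tfrac12e^{-3M}.$$

Since $\Phi(x)\ge x^2/2$, Markov's inequality gives $\mathbb P(e^{-M}<|x_l|\le2M)\le e^{-M}$. Hence $\mathbb P(S_l=0)\le2e^{-M}$, and $\mathbb P(\text{tails})\le8e^{-M}+e^{-M}\le9e^{-L}$. □

**Lemma 4.** *Stage $s$ needs at most $150T_s$ pulls. Conditional on any certificate adopted in stage $s$, the law $P_Y$ of the new $Y$ satisfies $P_Y\ge(1-18T_sD/R)\,U$ pointwise.*

*Proof.* Since $\hat\Delta_n\le2g$, we have $32L/g^2\le4u_n$. Using $k\le n$, $nu_n\le2T_s$ and the adoption rule,

$$kv\le k\,(4u_n+8R/g+1)\le10T_s+8T_s=18T_s .$$

The stage thus uses at most $2T_s+8kv+1\le150T_s$ pulls.

Let $\alpha:=2^{-k}$, and let $h:=\alpha(1+\mathbb EG)^k$ be the probability of all heads. The law $P_Y$ mixes two laws with weights $h$ and $1-h$, and $U$ mixes the same two with weights $\alpha$ and $1-\alpha$.

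Bernoulli's inequality gives $h/\alpha\ge1-k|\mathbb EG|$. Since $|h-\alpha|\le k|\mathbb EG|/2$ and $\alpha\le1/2$, also $(1-h)/(1-\alpha)\ge1-k|\mathbb EG|$. By Lemma 3(i), $k|\mathbb EG|\le18T_sD/R$. □

We now prove the theorem. The certificates of different stages are independent, and they alone determine the adoptions and $q$. Let $Q_s$ be the law of the recommendation made at the end of stage $s$, conditional on the certificates. Write $\bar\mu:=\frac1n\sum_a\mu_a$. Averaging over the random arm and its reward gives

$$Q_s=(1-qb_s)P_Y+qb_sU+qc_s\tau,\qquad\tau(J):=U(J)\,\frac{\mu(J)-m\bar\mu}{nR}.\tag{2}$$

This also holds for $s=0$, where $Q_0=U$. Because $|\mu(J)-m\bar\mu|\le nD/2$, we have $|\tau|\le\frac D{2R}U\le\frac12U$. If the last adopted certificate is good, Lemma 3(ii) gives

$$1-Q_s(J^\star)\le9kq+2q\le10nq .\tag{3}$$

**Step 1: reduce the criteria to scores.** For a function $f$ on $m$-sets and a signed measure $Q$, write $Qf:=\sum_JQ(J)f(J)$ and $\bar f:=Uf$. Call $f$ a *score* if

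$$0\le f\le1=f(J^\star),\qquad\bar f\le1-n^{-2},\qquad\mathrm{Cov}_U\big(f(J),\mu(J)\big)\ge\frac{\bar fD}{2n^2}.$$

For $m\le l<n$, the function $f_l(J):=\mathbb 1\{J\subseteq\{1,\dots,l\}\}$ is a score. Indeed, $1-\bar f_l\ge m/n$, and its covariance with $\mu(J)$ is

$$\bar f_l\,\frac m{nl}\sum_{a\le l<a'}(\mu_a-\mu_{a'})\ge\frac{\bar f_lD}{n^2}.$$

The function $f_\Sigma(J):=1-(\mu(J^\star)-\mu(J))/(nD)$ is also a score, because

$$\mu(J^\star)-m\bar\mu=\frac1n\sum_{a\le m<a'}(\mu_a-\mu_{a'})\ge\frac Dn,\qquad
\mathrm{Var}_U\,\mu(J)=\frac{m(n-m)}{n(n-1)}\sum_a(\mu_a-\bar\mu)^2\ge\frac{D^2}{2n}.$$

The $f_l$ express the misidentification probability at every tolerance $\epsilon$. They also express the smallest mean, through $\min_{a\in J}\mu_a=\mu_n+\sum_{l=m}^{n-1}(\mu_l-\mu_{l+1})f_l(J)$. The function $f_\Sigma$ expresses the sum of means. Stages have deterministic lengths, so it suffices to prove $\mathbb E\,Q_sf\ge\mathbb E\,Q_{s-1}f$ for every score $f$.

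**Step 2: prove monotonicity.** Condition on the first $s-1$ certificates. Let $q$ and $y:=P_Yf$ take their values before stage $s$, and put

$$F:=\bar f\,T_sD/R,\qquad W:=y-\bar f+20F .$$

By Lemma 4, $y\ge\bar f-18F$, so $W\ge2F$. The definition of a score and the bound on $|\tau|$ give

$$60\beta2^{-s}F=\frac{\bar fD}{2n^3R}\le\tau f\le F .$$

*Case (a): nothing is adopted.* By (2),

$$Q_sf-Q_{s-1}f=q\big[3\beta4^{-s}(y-\bar f)+2^{-s}\tau f\big]\ge3\beta q4^{-s}W .\tag{4}$$

In this case $Q_s\ge qU/2$, so we also have $1-Q_sf\ge q/(2n^2)$.

*Case (b): a good certificate is adopted.* The new value of $q$ is at most $\eta_sq$. By (3), $1-Q_sf\le10n\eta_sq\le q/(2n^2)$. So $Q_sf$ is at least its value in case (a), and the lower bound in (4) holds again.

*Case (c): a bad certificate is adopted.* Lemma 4 and (2) give $Q_sf\ge\bar f-18F$, while $Q_{s-1}f\le\max\{y,\bar f\}+F$. The decrease is therefore at most

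$$\max\{y-\bar f,\,0\}+19F\le10W .$$

By Lemma 2(i), case (c) has probability $\pi\le2n^2\eta_sq=\beta q4^{-s}/5\le1/3$. The conditional expected increment is thus at least

$$\tfrac23\cdot3\beta q4^{-s}W-10\pi W\ge0 .$$

**Step 3: bound the error.** Stage $s$ ends at time $150n(2^{s+1}-2)$. Let $s\ge1$ be the last stage completed by time $t$. Then $t/600<T_s\le t/150$, and the assumption on $t$ gives $T_s\ge3kR/D$. Put $L^*:=T_s/(72\Lambda H_2)$ and $\psi:=e^{-L^*}/\eta_s$.

Consider the event of Lemma 2(ii) for stage $s$. On it, $kR\le gT_s$ and $e^{-L}\le\eta_s\psi$. Either the certificate is adopted, or it is refused because $q<e^{-L}/\eta_s$. In both cases the stage ends with $q\le\psi$.

If $\psi<1/2$, this means that some certificate has been adopted and that the last one has $e^{-L}\le\psi$. By Lemma 2(i), the probability that one of the first $s$ certificates is bad and has $e^{-L}\le\psi$ is at most $2sn^2\psi$. Together with (3),

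$$\mathbb P(J(t)\ne J^\star)\le2n^2e^{-L^*}+2sn^2\psi+10n\psi\le9sn^2\psi .$$

This bound holds trivially if $\psi\ge1/2$. Finally,

$$9sn^2\psi=10800\,s4^sn^8e^{-L^*}\le169\,T_s^8e^{-L^*}\le t^8\exp\Big(-\frac t{43200\,\Lambda H_2}\Big).\qquad\square$$

## References

Bahadur, R. R. and Goodman, L. A. Impartial decision rules and sufficient statistics. *Annals of Mathematical Statistics*, 23, 1952.

Bahadur, R. R. and Savage, L. J. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27, 1956.

Balagopalan, K., Li, Y., Zhao, Y., Nguyen, T., Daitche, A., Nassif, H., and Jun, K.-S. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.

Börgers, T., Morales, A. J., and Sarin, R. Expedient and monotone learning rules. *Econometrica*, 72, 2004.

Bousquet, O., Daniely, A., Kaplan, H., Mansour, Y., Moran, S., and Stemmer, U. Monotone learning. In *COLT*, 2022.

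Bubeck, S., Wang, T., and Viswanathan, N. Multiple identifications in multi-armed bandits. In *ICML*, 2013.

Cross, J. G. A stochastic learning model of economic behavior. *Quarterly Journal of Economics*, 87, 1973.

Hoeffding, W. Some incomplete and boundedly complete families of distributions. *Annals of Statistics*, 5, 1977.

Jourdan, M., Degenne, R., and Kaufmann, E. An ε-best-arm identification algorithm for fixed-confidence and beyond. In *NeurIPS*, 2023.

Jun, K.-S. and Nowak, R. Anytime exploration for multi-armed bandits using confidence information. In *ICML*, 2016.

Waudby-Smith, I. and Ramdas, A. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86, 2024.
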